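# The Limits of Denoising: Surrogates for interpolating predictors that need their label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negrea, Dziugaite and Roy explain benign overfitting in Gaussian linear regression by retraining the minimum Euclidean norm interpolator on noise-free labels. They show that this surrogate lies in a class with uniformly small generalization error. We determine how far the method extends to other norms. For a bounded signal and a uniformly convex norm, it succeeds whenever the interpolator is consistent, whatever the covariance. For the $\ell_1$ and $\ell_\infty$ norms it can fail under the very hypotheses of their theorem. We construct problems in which the interpolator is consistent on noisy labels and inconsistent on clean ones, by the largest possible margin. Moreover, every uniformly convergent surrogate obtained by changing the labels can be forced to tend to the zero predictor. Finally, we characterize all limiting curves of risk against noise level by a single inequality. Basis pursuit realizes every such curve. In particular, the noise levels at which it overfits benignly can form any closed subset of $(0,\infty)$.

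## 1. Introduction

A predictor can interpolate noisy data and have nearly optimal risk, even though no nonrandom class that contains it with high probability has a small two-sided generalization error (Nagarajan and Kolter, 2019). Negrea, Dziugaite and Roy (2020) propose to apply uniform convergence to a *surrogate* predictor instead. In the regression problem of Bartlett et al. (2020), their surrogate is the same algorithm run on the same design with the label noise removed. Their Lemma 5.3 places it in a structural Glivenko–Cantelli (SGC) class when the covariance is benign and the signal is bounded.

This method presumes that an algorithm which succeeds on noisy labels also succeeds on clean ones. For the Euclidean norm that follows from linearity in the labels. For other norms it agrees with the known sufficient conditions for benign overfitting. Those of Koehler et al. (2021) for general norms, and of Barzilai and Shamir (2026) for $\ell_p$ norms, do not distinguish between fixed noise levels. For isotropic basis pursuit with a sparse signal, the excess risk is asymptotically proportional to the noise variance (Wang et al., 2022). Kur and Bizeul (2026) use 2-uniform convexity to bound the error of the noise-averaged interpolator, assuming that noise costs more norm to fit than the signal does.

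In Section 3 we show that the presumption is correct for every uniformly convex norm. If the signal is bounded, consistency alone places the denoised surrogate in an SGC class.

In Section 4 we show that it is false for $\ell_1$ and $\ell_\infty$. One of the examples is basis pursuit with equicorrelated features. Label noise has been seen to help in other settings, such as adversarially trained classification (Donhauser et al., 2021). We know of no earlier example in which a minimum norm interpolator needs noise in order to be consistent. We also show that no other modification of the labels repairs the surrogate.

In Section 5 we allow arbitrary signals and find every way in which the limiting risk of a minimum norm interpolator can depend on the noise level. All results concern Gaussian data and convergence in probability. We do not pursue rates.

### 1.1. Contributions

1. Proving that, among $\ell_p$ norms and for bounded signals, consistency guarantees an SGC denoised surrogate if and only if $1<p<\infty$ (Theorems 3.2 and 4.1).
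2. Constructing benign problems in which every SGC surrogate obtained by relabelling, randomized or not, is asymptotically the zero predictor (Theorem 4.2).
3. Determining exactly how much risk denoising can add, both for consistent interpolators with a given signal strength and in general (Theorem 4.3 and Corollary 5.3).
4. Characterizing all limiting curves of risk against noise level, and realizing each of them by basis pursuit (Theorem 5.2).

## 2. Preliminaries

A *problem sequence* specifies, for each sample size $n$, a dimension $d\ge n$, a covariance $\Sigma\succ0$, a vector $\beta\in\mathbb R^d$, and a norm $\|\cdot\|$ on $\mathbb R^d$. We suppress their dependence on $n$. We write $|\cdot|$ for the Euclidean norm, $|v|_\Sigma=|\Sigma^{1/2}v|$, and "whp" for "with probability tending to one".

The design $X$ has $n$ independent rows distributed as $x\sim N(0,\Sigma)$, and $\xi\sim N(0,I_n)$ is independent of $X$. For a noise level $\tau\ge0$, let
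$$
\hat\beta_\tau\in\arg\min\{\|v\|:Xv=X\beta+\tau\xi\},\qquad e_\tau=|\hat\beta_\tau-\beta|_\Sigma .
$$
Ties may be broken in any measurable way. The sequence is *consistent at level $\tau$* if $e_\tau\to0$ in probability. Noise levels never depend on $n$.

The true noise level is $\sigma>0$. Thus $\hat\beta_\sigma$ is the learned predictor and $\hat\beta_0$ is the *denoised surrogate*. The risk and empirical risk are
$$
L_D(v)=\sigma^2+|v-\beta|_\Sigma^2,\qquad L_S(v)=\tfrac1n|X(v-\beta)-\sigma\xi|^2 .
$$
Both extend by integration to probability measures on $\mathbb R^d$ with finite second moment. We identify a vector with its point mass.

**Definition 2.1.** Nonrandom classes $\mathcal H_n$ of such measures are *SGC* if $\mathbb E\sup_{P\in\mathcal H_n}|L_D(P)-L_S(P)|\to0$. A random surrogate $Q$ is *SGC* if it lies whp in some SGC sequence of classes.

The first notion is due to Negrea et al. The second is the high-probability form used in their Proposition 4.2.

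We also recall the hypotheses of their Lemma 5.3. Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $\Sigma$, and put
$$
r_k=\frac{\sum_{i>k}\ell_i}{\ell_{k+1}},\qquad R_k=\frac{(\sum_{i>k}\ell_i)^2}{\sum_{i>k}\ell_i^2},\qquad k^*=\min\{k:r_k\ge cn\},
$$
where $c$ is a universal constant. The hypotheses are
$$
\frac{r_0}{n}+\frac{k^*}{n}+\frac{n}{R_{k^*}}\to0,\qquad |\beta|^2\,\|\Sigma\|_{\rm op}=O(1).\tag{1}
$$

## 3. Structural Uniform Convergence of the Denoised Surrogate

For the denoised surrogate, inconsistency is the only obstacle to uniform convergence.

**Proposition 3.1 (Criterion for the denoised surrogate).** *For every problem sequence, $\hat\beta_0$ is SGC if and only if the sequence is consistent at level $0$.*

Call the norms of a problem sequence *uniformly convex* if for every $\epsilon>0$ there is $\delta(\epsilon)\in(0,1)$, independent of $n$, such that
$$
\|u\|,\|v\|\le1,\quad \|u-v\|\ge\epsilon\quad\Longrightarrow\quad \|u+v\|/2\le1-\delta(\epsilon).
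$$
This includes $\ell_p$ for each fixed $1<p<\infty$ (Clarkson, 1936).

**Theorem 3.2 (Denoising works for uniformly convex norms).** *Suppose that the norms are uniformly convex, $|\beta|_\Sigma=O(1)$, and the sequence is consistent at level $\sigma>0$. Then it is consistent at every level $\tau\ge0$. In particular, $\hat\beta_0$ is SGC.*

Both results are proved in Appendix B.

**Remark 3.3 (The Euclidean norm).** Here $\hat\beta_0$ is the average of the interpolators of $X\beta\pm\sigma\xi$, which have the same law. By Proposition 3.1, consistency at level $\sigma$ therefore makes $\hat\beta_0$ SGC with no assumption on $\beta$ or $\Sigma$. Negrea et al. withdraw in a footnote an earlier claim that (1) can be relaxed. Their lemma concerns the class of *all* attainable surrogates. For a class that contains the surrogate whp, (1) can be replaced by consistency itself.

## 4. Minimum $\ell_1$ and $\ell_\infty$ Norm Interpolation

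### 4.1. Construction

Fix $b,\sigma>0$, and let $N=N_n$ satisfy $N/n\to\infty$. Put
$$
s=\sqrt{\frac{n}{2\log(N/n)}}\quad\text{for }p=1,\qquad s=\frac{\sqrt{\pi n/2}}{N}\quad\text{for }p=\infty.\tag{2}
$$
Let $\zeta,\gamma_1,\dots,\gamma_N$ be independent standard normal variables.

- **Problem I** uses the $\ell_1$ norm on $\mathbb R^N$, the equicorrelated features $x_l=b\zeta+\sigma s\gamma_l$, and $\beta=(1/N,\dots,1/N)$.
- **Problem II** uses the $\ell_\infty$ norm on $\mathbb R^{N+1}$, the independent features $x=(b\zeta,\sigma s\gamma_1,\dots,\sigma s\gamma_N)$, and $\beta=(1,0,\dots,0)$.

In both problems $\Sigma$ has one large eigenvalue and $d-1$ equal small ones. We have $r_0\le1+\sigma^2s^2/b^2=o(n)$ in Problem I and $r_0\to1$ in Problem II. Hence $k^*=1$ eventually, and $R_1=d-1$. Also $|\beta|^2\|\Sigma\|_{\rm op}\to b^2$ and $|\beta|_\Sigma\to b$. So both problems satisfy (1), and only the norm differs from the setting of Negrea et al.

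### 4.2. Failure of denoising for these problems

For $\tau\ge\sigma$ let $e^*(\tau)=0$. For $0\le\tau<\sigma$ let $e^*(\tau)$ be the unique positive solution $e$ of
$$
\frac{\sqrt{\tau^2+e^2}}{\sigma}+\frac eb=1 .
$$
On $[0,\sigma]$ this function decreases strictly from $\sigma b/(\sigma+b)$ to $0$.

**Theorem 4.1 (Label noise is necessary).** *In Problems I and II, $e_\tau\to e^*(\tau)$ in probability for every $\tau\ge0$. Thus they are consistent at level $\tau$ exactly when $\tau\ge\sigma$, and $\hat\beta_0$ is not SGC.*

The mechanism is as follows. The variables $\gamma_l$ act as the "junk features" of Zhou et al. (2020). Fitting a fraction $\lambda$ of the signal, and absorbing the residual with the junk, costs norm approximately
$$
\max\Big\{|\lambda|,\ \sigma^{-1}\sqrt{\tau^2+b^2(1-\lambda)^2}\Big\}.
$$
A similar reduction for $\ell_p$ norms appears in Barzilai and Shamir (2026), who work in the regime where the signal's cost is negligible. Here the two costs are comparable, and they combine by a maximum. With enough noise, the norm already spent on the noise pays for the whole signal. With less noise, the interpolator saves norm by shrinking the signal.

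### 4.3. Failure of every relabelling

One might try to compensate for the shrinkage by inflating the clean labels, or by adding other noise. Call a random probability measure $Q$ a *relabelled surrogate* if it is almost surely supported on
$$
\mathcal M(X)=\{v:\ \|v\|\le\|v'\|\text{ whenever }Xv'=Xv\}.
$$
This is the set of minimum norm interpolators of all possible label vectors on the design $X$. The new labels may depend arbitrarily on the data, on the distribution, and on further randomness. The definition also covers the conditional law of $\hat\beta_\sigma$ given any $\sigma$-field with respect to which $X$ is measurable.

**Theorem 4.2 (No relabelled surrogate works).** *Let $Q$ be a relabelled surrogate that is SGC.*

1. *In Problems I and II, $L_D(Q)\ge\sigma^2+\dfrac{\sigma^2b^2}{\sigma^2+b^2}-o_P(1)$.*
2. *In Problem II, and in Problem I when $(\log N)/n\to\infty$, we have $\int|v|_\Sigma^2\,dQ\to0$ in probability. Hence $L_D(Q)\to\sigma^2+b^2$.*

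In the second case the learned predictor attains the Bayes risk, while every such surrogate has the risk of predicting zero. Surrogates of other kinds, such as the constant $\beta$, are outside the scope of the theorem.

### 4.4. The examples are extremal

**Theorem 4.3 (Worst case for a bounded signal).** *Let a problem sequence, with arbitrary norms, be consistent at level $\sigma$ and satisfy $\limsup|\beta|_\Sigma\le b$. Then $e_\tau\le e^*(\tau)+o_P(1)$ for every $\tau\ge0$.*

Problems I and II attain this bound at all noise levels at once. The theorem also shows that, for a bounded signal, adding noise never destroys benign overfitting. Only removing noise can.

Theorems 4.1 and 4.2 are proved in Appendix C, and Theorem 4.3 in Appendix B.

## 5. Risk as a Function of the Noise Level

We now assume neither consistency nor a bounded signal. One constraint survives.

**Theorem 5.1 (Comparison of two noise levels).** *Consider any problem sequence and $0\le\tau<\sigma$. If $e_\sigma=O_P(1)$, then $e_\tau=O_P(1)$ and*
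$$
\sqrt{(\sigma^2+e_\sigma^2)(\tau^2+e_\tau^2)}\le\sigma^2+e_\sigma e_\tau+o_P(1).
$$

There are no other constraints.

**Theorem 5.2 (All limiting curves).** *For a function $f:[0,\infty)\to[0,\infty)$, the following are equivalent.*

1. *Some problem sequence has $e_\tau\to f(\tau)$ in probability for every $\tau\ge0$.*
2. *Some such sequence uses the $\ell_1$ norm and has $d=n^{1+o(1)}$.*
3. *For all $0\le\tau<\nu$,*
$$
\sqrt{(\nu^2+f(\nu)^2)(\tau^2+f(\tau)^2)}\le\nu^2+f(\nu)f(\tau).\tag{3}
$$

Theorem 5.1 is proved in Appendix B and Theorem 5.2 in Appendix C.

### 5.1. Interpreting the characterization

At $\tau=0$, inequality (3) says that $f(0)\le f(\nu)+\sqrt{\nu^2+f(\nu)^2}$. For $\tau>0$, write $f(\tau)=\tau\sinh\theta(\tau)$. Then (3) becomes
$$
\cosh\big(\theta(\nu)-\theta(\tau)\big)\le\nu/\tau.\tag{4}
$$

**Corollary 5.3 (The exact price of denoising).** *If $L_D(\hat\beta_\sigma)\to L<\infty$ in probability, then*
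$$
L_D(\hat\beta_0)\le2L+2\sqrt{L(L-\sigma^2)}+o_P(1).
$$
*For every $L\ge\sigma^2$, basis pursuit attains this bound on some problem sequence.*

*Proof.* Theorem 5.1 gives $e_0\le\sqrt L+\sqrt{L-\sigma^2}+o_P(1)$. Square this and add $\sigma^2$. For equality, apply Lemma C.2 to the two levels $0$ and $\sigma$, with a tolerance that tends to zero slowly. ∎

So denoising can double the risk of a Bayes-optimal interpolator. In general it can multiply the risk by any factor in $[1,4)$, and by no more.

**Corollary 5.4 (Arbitrary sets of benign noise levels).** *For every relatively closed $F\subseteq(0,\infty)$, there is a basis pursuit problem sequence that is consistent at level $\tau>0$ if and only if $\tau\in F$.*

*Proof.* Take $f(0)=0$ and $\theta(\tau)=\min\{1,\operatorname{dist}(\log\tau,\log F)\}$. Then (4) holds because $\cosh u\le \exp|u|$. ∎

With a bounded signal, the positive noise levels at which a sequence is consistent form an upward-closed set, by Theorem 4.3. If the norms are also uniformly convex, this set is empty or all of $(0,\infty)$. For basis pursuit with a growing signal, it can be a single point or a Cantor set.

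## Appendix A. Gaussian Comparison and Local Width

Let $G\in\mathbb R^{n\times k}$, $g\in\mathbb R^k$ and $h\in\mathbb R^n$ have independent standard normal entries. Let $B$ be the Euclidean unit ball of $\mathbb R^n$.

We use two cases of the Gaussian min–max theorem (Gordon, 1985; Thrampoulidis et al., 2015). For compact $U\subset\mathbb R^k$, continuous $\psi$ and $c\in\mathbb R$,
$$
\mathbb P\Big(\min_{u\in U}\big(|Gu|+\psi(u)\big)<c\Big)\le2\,\mathbb P\Big(\min_{u\in U}\big(|h||u|-\langle g,u\rangle+\psi(u)\big)\le c\Big).\tag{G1}
$$
If $U$ is also convex and $c\ge0$, then
$$
\mathbb P(cB\not\subseteq GU)\le2\,\mathbb P\Big(\max_{u\in U}\big(\langle g,u\rangle-|h||u|\big)\le c\Big).\tag{G2}
$$
The second is the theorem applied to $\min_{|a|=1}\max_{u\in U}\langle a,Gu\rangle$, which is at least $c$ exactly when $cB\subseteq GU$.

We also use the deviation inequality of Liaw et al. (2017). For bounded $U$ and a universal constant $C$,
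$$
\mathbb E\sup_{u\in U}\big||Gu|-\sqrt n|u|\big|\le C\,\mathbb E\sup_{u\in U}|\langle g,u\rangle|.\tag{G3}
$$
Finally, an $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$.

For bounded $A\subset\mathbb R^d$ let $\omega(A)=n^{-1/2}\,\mathbb E\sup_{v\in A}xv$, with $\omega(\emptyset)=-\infty$. This functional is translation invariant and additive under Minkowski sums, and $\omega(\lambda A)=|\lambda|\omega(A)$. Put
$$
K(r,t)=\{v:\|v\|\le r,\ |v-\beta|_\Sigma\le t\},\qquad\omega(r,t)=\omega(K(r,t)),\qquad\rho_\tau(t)=\sqrt{\tau^2+t^2}.
$$
The nonrandom function $\omega(r,t)$ is nondecreasing in each variable and jointly concave. Locating an estimator through such a local width follows Chatterjee (2014) and Zhou et al. (2021).

Fix $t$, and let $\underline r$ be the least $r$ with $K(r,t)\ne\emptyset$. Then $K(\underline r,t)$ is a single point. Indeed, two distinct points would force $\underline r>0$, and their midpoint would be interior to the ellipsoid, so shrinking it would contradict minimality. Hence $\omega(\underline r,t)=0$. The function $\omega(\cdot,t)$ is continuous on $[\underline r,\infty)$, by concavity in the interior and dominated convergence at the endpoint.

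**Lemma A.1 (Width and interpolation).** *Fix a problem sequence and finitely many noise levels. There is a nonrandom $\eta=\eta_n\to0$ such that the following hold whp.*

*(a) If $X(v-\beta)=\nu\xi$ with $0\le\nu\le1/\eta$, and $t=|v-\beta|_\Sigma\le1/\eta$, then $\omega(\|v\|,t+\eta)\ge\rho_\nu(t)-\eta$.*

*(b) For each of the given levels $\tau$ and all $0\le t\le1/\eta$, we have $\omega(\|\hat\beta_\tau\|,t)\le\rho_\tau(t)+\eta$.*

Both statements weaken as $\eta$ grows, so we may always replace $\eta_n$ by a larger null sequence.

*Proof.* It suffices to treat a fixed $\eta$ and then let $\eta$ decrease slowly. Put $\delta=\eta/3$ and $G=[X\Sigma^{-1/2},-\xi]$. Implied constants depend only on $\eta$ and the levels.

(a) Cover $[0,1/\eta]^2$ by finitely many squares $[t_0,t_0+\delta]\times[\nu_0,\nu_0+\delta]$ with $t_0,\nu_0\ge0$. Fix one square and let
$$
I=\{r\ge0:\omega(r,t_0+\delta)<\rho_{\nu_0}(t_0)-\delta\}.
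$$
Let $U_r$ consist of the vectors $(\Sigma^{1/2}(v-\beta),\nu)$ with $\|v\|\le r$ and $(|v-\beta|_\Sigma,\nu)$ in the square. Suppose $r\in I$ and $U_r\neq\emptyset$. Then
$$
\min_{u\in U_r}\big(|h||u|-\langle g,u\rangle\big)\ge\rho_{\nu_0}(t_0)|h|-\max_{u\in U_r}\langle g,u\rangle .
$$
The right side has mean at least $\delta\sqrt n-O(1)$ and variance $O(1)$. By (G1) with $\psi=0$ and $c=1$, and Chebyshev's inequality, $\mathbb P(0\in GU_r)=O(1/n)$ uniformly in $r\in I$.

These events increase with $r$, so their union also has probability $O(1/n)$. Outside the union, any $v$ as in (a) with $(t,\nu)$ in the square has $\|v\|\notin I$. Therefore
$$
\omega(\|v\|,t+\eta)\ge\rho_{\nu_0}(t_0)-\delta\ge\rho_\nu(t)-\eta .
$$

(b) Fix a multiple $t$ of $\delta$ in $[0,1/\eta+\delta]$, and let $I=\{r:\omega(r,t)>\rho_\tau(t)+\delta\}$. By the continuity noted above, $I$ is empty or an open half-line.

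For $r\in I$, apply (G2) with $c=0$ to $U=\Sigma^{1/2}(K(r,t)-\beta)\times\{\tau\}$. On this set $|u|\le\rho_\tau(t)$. Chebyshev's inequality again shows that, with probability $1-O(1/n)$, the set $K(r,t)$ contains an interpolator at level $\tau$. In that case $\|\hat\beta_\tau\|\le r$.

Letting $r\downarrow\inf I$ shows that $\|\hat\beta_\tau\|\notin I$ whp. For general $t$, round up to a multiple of $\delta$. ∎

## Appendix B. Proofs for General Norms

**Proof of Proposition 3.1.** Since $X\hat\beta_0=X\beta$,
$$
L_D(\hat\beta_0)-L_S(\hat\beta_0)=e_0^2+\sigma^2(1-|\xi|^2/n)=e_0^2+o_P(1).
$$
So if $\hat\beta_0$ is SGC, then $e_0\to0$ in probability.

Conversely, suppose $e_0\to0$ in probability. Apply Lemma A.1 at level $0$, and enlarge $\eta$ so that $e_0\le\eta$ whp. Let $\mathcal H_n$ be the union of the sets $K(r,\eta)$ over all $r$ with $\omega(r,\eta)\le2\eta$. This class is nonrandom, and by (b) it contains $\hat\beta_0$ whp. The union is increasing, so $\omega(\mathcal H_n)\le2\eta$.

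Let $U=\Sigma^{1/2}(\mathcal H_n-\beta)\times\{\sigma\}$. Comparing with one fixed point of $U$ gives
$$
\mathbb E\sup_{u\in U}|\langle g,u\rangle|\le2\sqrt n\,\omega(\mathcal H_n)+O(1)=o(\sqrt n).
$$
By (G3), the variable $D=\sup_{\mathcal H_n}|\sqrt{L_S}-\sqrt{L_D}|$ has mean $o(1)$. Its variance is at most $(\sigma^2+\eta^2)/n$. Since $\sup_{\mathcal H_n}|L_S-L_D|\le D^2+2\rho_\sigma(\eta)D$, the classes are SGC. ∎

**Proof of Theorem 5.1.** Fix $R$. Work on the event of Lemma A.1 for the levels $\tau,\sigma$, intersected with $\{e_\sigma\le R\}$. For large $R$ and $n$, this event has probability arbitrarily close to one. Write $r=\|\hat\beta_\sigma\|$, $e=e_\sigma$ and $M=\sigma+2R+1$.

By (a) and (b), for large $n$,
$$
\omega(r,e+\eta)\ge\rho_\sigma(e)-\eta>\rho_\tau(e)+2\eta\ge\omega(\|\hat\beta_\tau\|,e+\eta).
$$
Hence $\|\hat\beta_\tau\|<r$. Every $v$ on the segment from $\hat\beta_\sigma$ to $\hat\beta_\tau$ therefore has $\|v\|\le r$, and $X(v-\beta)=\nu\xi$ for some $\nu\in[\tau,\sigma]$.

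Take such a $v$ with $t=|v-\beta|_\Sigma\le M$. For $\alpha\in(0,1)$, apply (a), concavity, (b), and the bound $\rho_\sigma''\le1/\sigma$:
$$
\begin{aligned}
(1-\alpha)\rho_\sigma(e)+\alpha\rho_\tau(t)-\eta
&\le\omega\big(r,\,e+\alpha(t-e)+\eta\big)\\
&\le\rho_\sigma(e)+\alpha\frac{e(t-e)}{\rho_\sigma(e)}+\frac{\alpha^2M^2}{2\sigma}+2\eta .
\end{aligned}
$$
Taking $\alpha=\sqrt\eta$ gives
$$
\rho_\sigma(e)\rho_\tau(t)\le\sigma^2+et+o(1).\tag{5}
$$
Since $\rho_\tau(t)\ge t$, this implies $t\le\rho_\sigma(e)+e+o(1)<M$. So no point of the segment is at distance exactly $M$ from $\beta$. As $e<M$, continuity gives $e_\tau<M$. Now take $v=\hat\beta_\tau$ in (5). ∎

For the rest of this appendix, assume consistency at level $\sigma$ and $\limsup|\beta|_\Sigma\le b$. Fix $\tau\ge0$. We work on the event of Lemma A.1 for $\tau,\sigma$, with $\eta$ enlarged so that also $e_\sigma\le\eta$ whp. All $o(1)$ terms are uniform on this event.

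Put $r=\|\hat\beta_\sigma\|$ and $A=K(r,2\eta)$. By (a), $\omega(A)\ge\sigma-\eta$, so in particular $r>0$. For $0\le\kappa\le\lambda$, define the Minkowski combination
$$
A_{\lambda,\kappa}=\tfrac{\lambda+\kappa}2A+\tfrac{\lambda-\kappa}2(-A).
$$
Its points satisfy $\|v\|\le\lambda r$ and $|v-\kappa\beta|_\Sigma\le2\lambda\eta$, and $\omega(A_{\lambda,\kappa})\ge\lambda(\sigma-\eta)$.

**Lemma B.1 (Scaling the norm ball).** *Fix $\lambda>0$.*

*(i) For each fixed $t>0$, $\omega(\lambda r,t)\le\lambda\sigma+o(1)$.*

*(ii) If $\omega(\lambda r,t)>\rho_\tau(t)+\eta$ for some $t\le1/\eta$, then $\rho_\tau(e_\tau)\le\lambda\sigma+o(1)$.*

*Proof.* (i) By concavity and (b),
$$
(1-\alpha)(\sigma-\eta)+\alpha\,\omega(r,t)\le\omega(r,2\eta+\alpha t)\le\sigma+\frac{\alpha^2t^2}{2\sigma}+3\eta .
$$
With $\alpha=\sqrt\eta$ this gives $\omega(r,t)\le\sigma+o(1)$ for every fixed $t$. For general $\lambda$, note that $K(\lambda r,t)\subseteq\lambda K(r,t')$ with $t'=(t+|\beta|_\Sigma)/\lambda+|\beta|_\Sigma$, which is bounded.

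(ii) By (b) and monotonicity, $\|\hat\beta_\tau\|<\lambda r$. Let $\lambda'=\max\{1,\lambda\}$ and $M=\lambda'\sigma+1$. The segment from $\hat\beta_\sigma$ to $\hat\beta_\tau$ lies in the ball of radius $\lambda'r$. If it contained a point at distance $M$ from $\beta$, then (a) would give $\omega(\lambda'r,M+\eta)\ge M-\eta$, contradicting (i). So $e_\tau<M$. Then (a) and (i) give
$$
\rho_\tau(e_\tau)\le\omega(\lambda r,M+1)+\eta\le\lambda\sigma+o(1).\qquad∎
$$

**Proof of Theorem 4.3.** Let $\lambda_\tau=\rho_\tau(e^*(\tau))/\sigma$. By the definition of $e^*$,
$$
e^*(\tau)=b(1-\lambda_\tau)_+ .\tag{6}
$$
Fix $\lambda>\lambda_\tau$, so that $\lambda\sigma>\rho_\tau(b(1-\lambda)_+)$. With $\kappa=\min\{\lambda,1\}$, the set $A_{\lambda,\kappa}$ lies in $K(\lambda r,t)$ for some $t=b(1-\lambda)_++o(1)$. Its width is at least $\lambda\sigma-o(1)$. For large $n$, Lemma B.1(ii) therefore gives $\rho_\tau(e_\tau)\le\lambda\sigma+o(1)$. Let $\lambda\downarrow\lambda_\tau$. ∎

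**Proof of Theorem 3.2.** Fix $\epsilon\in(0,1)$. We claim that, for large $n$, the set $A$ contains a point $v_0$ with $\|v_0\|<\epsilon r$.

Otherwise, since $A$ is convex, $\|u+v\|\ge2\epsilon r$ for all $u,v\in A$. Uniform convexity, applied to $u/r$ and $-v/r$, gives $\|u-v\|/2\le(1-\delta)r$ with $\delta=\delta(2\epsilon)$. Hence $A_{1,0}\subseteq K((1-\delta)r,b+1)$. Lemma B.1(i) then gives $\sigma-\eta\le(1-\delta)\sigma+o(1)$, which is false for large $n$. This proves the claim.

Put $\lambda=\tau/\sigma+\epsilon$. The set $v_0+A_{\lambda,0}$ lies in $K((\lambda+\epsilon)r,\,2(1+\lambda)\eta)$ and has width at least $\tau+\epsilon\sigma-o(1)$. By Lemma B.1(ii),
$$
\rho_\tau(e_\tau)\le\tau+2\epsilon\sigma+o(1).
$$
As $\epsilon$ was arbitrary, $e_\tau\to0$ in probability. The last assertion follows from Proposition 3.1. ∎

## Appendix C. Proofs for the Constructions

Let $p\in\{1,\infty\}$, let $N/n\to\infty$, and let $s$ be given by (2). Let $\Delta\subset\mathbb R^N$ be the probability simplex if $p=1$, and the cube $[-1,1]^N$ if $p=\infty$. The next lemma is of the type used by Koehler et al. (2021) and Wang et al. (2022).

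**Lemma C.1 (Junk features).** *Fix $k,m\ge1$. Let $\Gamma$ and $G$ be standard Gaussian matrices of sizes $n\times N$ and $n\times(k+mN)$. There is $\epsilon_n\to0$ such that the following hold whp.*

*(i) $s\Gamma\Delta\supseteq(1-\epsilon_n)\sqrt n\,B$.*

*(ii) Every $w=(z,su_1,\dots,su_m)$, with $z\in\mathbb R^k$ and $u_j\in\mathbb R^N$, satisfies*
$$
|w|\le(1+\epsilon_n)\Big(\frac{|Gw|}{\sqrt n}+\sum_j\|u_j\|_p\Big).
$$

*Proof.* It suffices to treat a fixed tolerance $\epsilon\in(0,1)$. Put $\ell=\sqrt n/s$.

(i) By (G2), it is enough to find $u\in\Delta$ with $\langle g,u\rangle-|h||u|\ge(1-o_P(1))\ell$.

For $p=1$ we have $\ell=\sqrt{2\log(N/n)}\to\infty$. The number of coordinates of $g$ above $(1-\epsilon)\ell$ is binomial, and its mean divided by $n$ tends to infinity. So the $n$th largest coordinate is at least $(1-o_P(1))\ell$. Take $u$ uniform on the $n$ largest coordinates. Then $|h||u|=O_P(1)$.

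For $p=\infty$ we have $\ell=N\sqrt{2/\pi}$. Take $u=\operatorname{sign}g$. Then $\langle g,u\rangle=(1+o_P(1))\ell$ and $|h||u|=O_P(\sqrt{nN})=o_P(\ell)$.

(ii) Let $\psi(w)=(1+\epsilon)\sqrt n\sum_j\|u_j\|_p$, and split $g=(g_0,g_1,\dots,g_m)$ into the same blocks as $w$. We claim that
$$
\max_{|w|=1}\big(\langle g,w\rangle-\psi(w)\big)\le o_P(\sqrt n).
$$
The block $z$ contributes $O_P(1)$. For $p=\infty$, the claim follows because $s\|g_j\|_1\le(1+\epsilon)\sqrt n$ whp. For $p=1$,
$$
s\langle g_j,u_j\rangle\le\sqrt n\|u_j\|_1+\Big(\sum_l(|g_{jl}|-\ell)_+^2\Big)^{1/2}|su_j| ,
$$
and the sum has mean at most $2N\exp(-\ell^2/2)/\ell^3=2n/\ell^3=o(n)$. This proves the claim.

By (G1) on the unit sphere, whp $|Gw|+\psi(w)\ge(1-\epsilon)\sqrt n$ for all unit $w$. Homogeneity gives (ii). ∎

We treat Problems I and II together. In Problem I let $\phi(v)=\sum_lv_l$ and $\bar v=v$. In Problem II let $\phi(v)$ be the first coordinate of $v$, and $\bar v$ the remaining ones. Let $Z\in\mathbb R^n$ and $\Gamma$ collect the values of $\zeta$ and $\gamma$ over the sample, and put $J=\sigma s\Gamma$. Then
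$$
Xv=b\phi(v)Z+J\bar v,\qquad|v|_\Sigma^2=b^2\phi(v)^2+\sigma^2s^2|\bar v|^2 .
$$
Moreover $|\phi(v)|\le\|v\|$, $\|\bar v\|_p\le\|v\|$, $\phi(\beta)=1$ and $s|\bar\beta|\to0$. In particular $|J\bar\beta|=o_P(\sqrt n)$.

Put $R=(1-\epsilon_n)\sigma\sqrt n$. On the event of Lemma C.1(i), for every $\lambda\in\mathbb R$ and $y\in\mathbb R^n$ there is $v$ with
$$
\phi(v)=\lambda,\qquad J\bar v=y,\qquad\|v\|\le\mu:=\max\{|\lambda|,|y|/R\}.\tag{7}
$$
This is immediate in Problem II, and when $\mu=0$. In Problem I, choose $u^\pm\in\Delta$ with $Ju^\pm=\pm y/\mu$, and take $v=\frac{\mu+\lambda}2u^+-\frac{\mu-\lambda}2u^-$.

**Proof of Theorem 4.1.** Recall $\lambda_\tau$ from (6). Apply (7) with $\lambda=\min\{\lambda_\tau,1\}$ and $y=b(1-\lambda)Z+J\bar\beta+\tau\xi$. The resulting $v$ interpolates at level $\tau$, and $|y|/\sqrt n\to\sigma\lambda_\tau$ in probability. Hence $\|\hat\beta_\tau\|\le\lambda_\tau+o_P(1)$. It follows that
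$$
e_\tau\ge b\big(1-\|\hat\beta_\tau\|\big)_+\ge e^*(\tau)-o_P(1).
$$

For the upper bound write $v=\hat\beta_\tau$. Apply Lemma C.1(ii) with $G=[Z,\xi,\Gamma]$, $z=(b(\phi(v)-1),-\tau)$ and $u_1=\sigma\bar v$. Then $Gw=J\bar\beta$ and $|w|=\rho_\tau(e_\tau)+o(1)$. So $\rho_\tau(e_\tau)\le\sigma\lambda_\tau+o_P(1)$, which means $e_\tau\le e^*(\tau)+o_P(1)$. The last assertion follows from Proposition 3.1. ∎

**Proof of Theorem 4.2.** We first show that every minimum norm interpolator makes full use of the junk. On the event where (7) holds,
$$
|J\bar v|\ge R\|v\|\qquad\text{for all }v\in\mathcal M(X).\tag{8}
$$
Suppose instead that $|J\bar v|<R\|v\|$. Apply (7) with $\lambda=(1-\alpha)\phi(v)$ and $y=J\bar v+\alpha b\phi(v)Z$. For small $\alpha>0$ this gives $v'$ with $Xv'=Xv$ and $\|v'\|<\|v\|$, a contradiction.

Next let $\mathcal H_n$ be SGC classes that contain $Q$ whp. For each fixed $P\in\mathcal H_n$, integrating out $Z$ and $\xi$ gives
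$$
\mathbb E\big[L_S(P)-L_D(P)\mid\Gamma\big]=\int\Big(\tfrac1n|J(\bar v-\bar\beta)|^2-\sigma^2s^2|\bar v-\bar\beta|^2\Big)dP .
$$
By Jensen's inequality, the supremum over $P\in\mathcal H_n$ of the absolute value of the right side tends to zero in mean.

Define $V,W\ge0$ by $V^2=\int\|v\|^2dQ$ and $W^2=s^2\int|\bar v-\bar\beta|^2dQ$. Both are finite when $Q\in\mathcal H_n$. We have just shown that $\frac1n\int|J(\bar v-\bar\beta)|^2dQ=\sigma^2W^2+o_P(1)$. Together with (8), the triangle inequality in $L^2(Q)$, and $|J\bar\beta|=o_P(\sqrt n)$, this gives
$$
(1-\epsilon_n)V\le W+o_P(1).\tag{9}
$$

For part 1, inequality (9) implies $(1-V)_++W\ge1-o_P(1)$. Since $|\phi(v)|\le\|v\|$, the Cauchy–Schwarz inequality gives
$$
L_D(Q)-\sigma^2\ge b^2(1-V)_+^2+\sigma^2W^2\ge\frac{1-o_P(1)}{b^{-2}+\sigma^{-2}} .
$$

For part 2, we have $s|\bar v|\le s\sqrt N\|v\|$ in Problem II and $s|\bar v|\le s\|v\|$ in Problem I. Under the stated assumptions, the coefficient of $\|v\|$ tends to zero. So $W\le o(1)V+o(1)$, and (9) forces $V\to0$ in probability. Finally, $\int|v|_\Sigma^2dQ\le(b^2+o(1))V^2$. ∎

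**Lemma C.2 (Finitely many noise levels).** *Let $0\le\tau_1<\dots<\tau_m$ and $a_1,\dots,a_m\ge0$, and put $q_j=\rho_{\tau_j}(a_j)$. Suppose that*
$$
q_jq_k\le\tau_k^2+a_ja_k\qquad\text{for }j\le k.\tag{10}
$$
*Let $N/n\to\infty$ and $\epsilon>0$. Then there is an $\ell_1$ problem sequence with $d=mN+1$ such that, whp, $|e_{\tau_k}-a_k|\le\epsilon$ for every $k$.*

*Proof.* We may assume that all $q_j>0$. The only other case is $\tau_1=a_1=0$. There we replace $a_1$ by a sufficiently small positive number, which preserves (10).

*Construction.* We use one group of features for each noise level, with later groups costing slightly more. Fix $\alpha\in(0,1)$, to be chosen at the end. Put
$$
q=\max_jq_j,\qquad T=3q\alpha^{-m},\qquad c_j=1+\alpha^{m+1-j}\quad(1\le j\le m+1).
$$
Let $\zeta,\zeta',\gamma_{jl}$ be independent standard normal variables. For $j\le m$, group $j$ consists of the $N$ features
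$$
x_{jl}=(T\zeta+a_j\zeta'+q_js\gamma_{jl})/c_j .
$$
Group $m+1$ is the single feature $T\zeta/2$, and we set $a_{m+1}=q_{m+1}=0$. Let $\beta$ put weight $2$ on this feature and $0$ elsewhere, so that $x\beta=T\zeta$. The covariance is nonsingular because $q_1,\dots,q_m>0$.

Fix $k\le m$. Write the block of $\hat\beta_{\tau_k}$ on group $j$ as $c_jv_j$. Let $\lambda_j$ be the sum of the entries of $v_j$, and let $\mu_j=\|v_j\|_1$. With $e=e_{\tau_k}$,
$$
e^2=T^2\Big(\sum_j\lambda_j-1\Big)^2+\Big(\sum_ja_j\lambda_j\Big)^2+s^2\sum_jq_j^2|v_j|^2.\tag{11}
$$

*Two inequalities.* One can interpolate using group $k$ alone, with coefficient sum $\lambda_k=1$. The junk of that group must then supply $\tau_k\xi-a_kZ'$, where $Z'$ collects the sample values of $\zeta'$. This vector has length $(q_k+o_P(1))\sqrt n$. By (7) for Problem I, with $q_k$ in place of $\sigma$,
$$
\sum_jc_j\mu_j=\|\hat\beta_{\tau_k}\|_1\le c_k+o_P(1).\tag{12}
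$$
In particular $\sum_j\mu_j\le2$ whp.

Next apply Lemma C.1(ii) with $z=\big(T(\sum_j\lambda_j-1),\ \sum_ja_j\lambda_j,\ -\tau_k\big)$ and $u_j=q_jv_j$. Interpolation says that $Gw=0$, so
$$
\rho_{\tau_k}(e)\le\sum_jq_j\mu_j+o_P(1).\tag{13}
$$

*Later groups are barely used.* By (13), $e\le3q$ whp. Then (11) gives $|\sum_j\lambda_j-1|\le\alpha^m$. Subtracting $\sum_j\lambda_j$ from (12) shows that, whp,
$$
\sum_j(c_j-1)\mu_j+\sum_j(\mu_j-\lambda_j)\le3\alpha^{m+1-k}.
$$
Every term on the left is nonnegative, and $c_j-1\ge\alpha^{m-k}$ for $j>k$. Using also (11) and (13), we find that $(\mu,e)$ lies whp in the compact set $C_\alpha$ of nonnegative solutions of
$$
\sum_{j>k}\mu_j\le3\alpha,\qquad\Big|\sum_j\mu_j-1\Big|\le4\alpha,\qquad\sum_ja_j\mu_j\le e+3q\alpha,\qquad\rho_{\tau_k}(e)\le\sum_jq_j\mu_j+\alpha .
$$

*Identifying the limit.* The sets $C_\alpha$ decrease to $C_0$ as $\alpha\downarrow0$. At a point of $C_0$, the vector $\mu$ is a probability vector supported on $\{1,\dots,k\}$. If $k=1$, the last two constraints give $a_1\le e\le a_1$. If $k>1$, then $\tau_k>0$, and (10) gives
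$$
q_k\,\rho_{\tau_k}(e)\le\sum_{j\le k}\mu_jq_jq_k\le\tau_k^2+a_k\sum_ja_j\mu_j\le\tau_k^2+a_ke .
$$
This forces equality in the Cauchy–Schwarz inequality for $(\tau_k,a_k)$ and $(\tau_k,e)$, so $e=a_k$.

By compactness, for small enough $\alpha$ we have $|e-a_k|\le\epsilon$ throughout $C_\alpha$, for each $k$. Fix such an $\alpha$. ∎

**Proof of Theorem 5.2.** Statement 2 implies statement 1 trivially, and 1 implies 3 by Theorem 5.1.

Assume statement 3, and enumerate the nonnegative rationals. For each $m$, apply Lemma C.2 to the first $m$ of them, with targets given by $f$, tolerance $1/m$, and $N=\lceil n\log(n+2)\rceil$. At sample size $n$, use the construction with $m=m(n)$. If $m(n)\to\infty$ slowly enough, then $d=n^{1+o(1)}$ and $e_\nu\to f(\nu)$ in probability for every rational $\nu\ge0$.

Now let $\tau>0$ be arbitrary, and write $e_\tau=\tau\sinh\hat\theta$. Take a rational $\nu>\tau$. Theorem 5.1 at the levels $\tau<\nu$ gives $\cosh(\hat\theta-\theta(\nu))\le\nu/\tau+o_P(1)$. Together with (4), this yields
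$$
|\hat\theta-\theta(\tau)|\le2\operatorname{arccosh}(\nu/\tau)+o_P(1).
$$
Letting $\nu\downarrow\tau$ shows that $e_\tau\to f(\tau)$ in probability. ∎
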